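# Descriptive Patterns and the Membership Problem over Fixed Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pattern is descriptive of a finite set of words, with respect to a class of patterns, if its language is minimal among the languages of the class that contain the set. Fernau, Manea, Mercaş and Schmid proved that computing descriptive patterns is at least as hard as the membership problem of the class. Their reduction needs an unbounded alphabet. We show that, unless P = NP, their statement is false over every fixed alphabet with at least two letters: we construct a class whose membership problem is NP-complete and whose descriptive patterns can be computed in polynomial time. For non-cross patterns, in contrast, three additional letters suffice for the reduction. Under the Orthogonal Vectors hypothesis, we then rule out time $O((nm)^{1-\varepsilon})$ for matching a strictly non-cross pattern of length $m$ against a binary word of length $n$. We rule out the same time for computing any descriptive strictly non-cross pattern of two words over five letters, of total length $n$ and minimum length $m$. The known $O(nm\log n)$ algorithms for both problems are thus conditionally optimal up to subpolynomial factors.

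## 1 Introduction

The words $\mathtt{aabb}$ and $\mathtt{ababba}$ both consist of a square, the letter $\mathtt b$, and a nonempty remainder. In Angluin's formalism [1], both belong to the language of the pattern $xx\mathtt by$. Given a finite sample $S$ and a class $\Pi$ of patterns, one would like to find a pattern of $\Pi$ whose language contains $S$ and is minimal with this property. Such a pattern is called $\Pi$-*descriptive*. An algorithm that finds one also yields an algorithm for inductive inference [2].

Shinohara's method [13] finds descriptive patterns by a sequence of membership tests. Membership is NP-complete for unrestricted patterns [1], so it matters whether these tests can be avoided. Angluin showed that finding a descriptive pattern of *maximal length* is NP-hard, already over two letters. Fernau, Manea, Mercaş and Schmid [4, Lemma 2] removed the length condition: any algorithm for $\Pi$-descriptive patterns can be used to decide membership for $\Pi$. This is the hardness half of their meta-theorem, which equates the tractability of the two problems (see also [5, 12]). Their proof treats the variables of a pattern as letters, and they point out that the alphabet therefore cannot be fixed.

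The closest result for fixed alphabets is due to Stephan, Yoshinaka and Zeugmann [14], who showed that consistent learning of all pattern languages is non-uniformly W[1]-hard. Their argument gives a parameterised form of the reduction, which we recall in Proposition 1. It leaves open whether NP-hardness of membership carries over to descriptive patterns.

Our first result is that it does not, unless P = NP. For every fixed alphabet with at least two letters, we construct a class with an NP-complete membership problem and a polynomial time algorithm for descriptive patterns (Theorem 3). The class has the closure properties under which Shinohara's algorithm is correct, and finding its *longest* descriptive patterns is NP-hard. Our algorithm gives up a logarithmic number of positions. In exchange, it obtains a pattern that no hard pattern of the class can improve. The class is built for this purpose, and we do not settle whether the problem is NP-hard for the class of all patterns.

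Our second result concerns non-cross patterns, in which the occurrences of different variables do not interleave. Their membership problem is solvable in time $O(nm\log n)$; this was shown in [4, Theorem 10] for the strict variant and in [6] in general. Descriptive strictly non-cross patterns can be computed within the same bound [4, Theorem 12]. We prove that, under the Orthogonal Vectors hypothesis, none of these bounds can be improved by a polynomial factor (Theorems 4 and 5). For membership, two letters suffice. For descriptive patterns of any length, two words over five letters suffice.

Related conditional lower bounds are known for approximate matching of patterns [7] and for regular expressions with backreferences [10]. These problems allow mismatches or regular operators, which are not available here. Our reduction borrows a parity argument from the work of Backurs and Indyk [3] on regular expressions.

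We end with a consequence for polynomial time inference.

## 2 Preliminaries

Let $\Sigma$ be an alphabet of size $\sigma\ge2$, containing the letters $\mathtt a$ and $\mathtt b$. A *pattern* is a nonempty word over terminals from $\Sigma$ and variables. We identify patterns that differ only by a renaming of variables. The language $L(\alpha)$ consists of the words obtained from $\alpha$ by replacing each variable, at all its occurrences, with a word from $\Sigma^+$. We write $\alpha\sqsubseteq\beta$ if $\alpha$ arises from $\beta$ by replacing variables with patterns in this way.

A *sample* is a finite nonempty set $S\subseteq\Sigma^+$. Its total length is denoted by $n$, and the length of its shortest word by $m$. A pattern $\alpha$ *covers* $S$ if $S\subseteq L(\alpha)$, which forces $|\alpha|\le m$. A covering pattern $\alpha\in\Pi$ is $\Pi$-*descriptive* of $S$ if no covering $\beta\in\Pi$ satisfies $L(\beta)\subsetneq L(\alpha)$.

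A variable is *free* if it occurs once, and *repeated* otherwise. We write $\diamond$ for a free variable, so different occurrences of $\diamond$ always denote different variables. A pattern is

- *regular* if all its variables are free;
- *non-cross* if no other variable occurs between two occurrences of a variable;
- *strictly non-cross* if the occurrences of each variable are consecutive.

The last two classes are denoted by $\mathrm{PAT}_{\mathrm{nc}}$ and $\mathrm{PAT}_{\mathrm{snc}}$, and the class of all patterns by $\mathrm{PAT}$. Regular patterns can be matched in polynomial time by a greedy scan [13].

We call $\Pi$ a *Shinohara class* (compare [5]) if

- the question $\alpha\in\Pi$ is decidable in polynomial time;
- $\diamond^k\in\Pi$ for all $k\ge1$;
- $\alpha\in\Pi$ implies $\alpha[1..i]\,\diamond^{|\alpha|-i}\in\Pi$ for all $0\le i\le|\alpha|$.

Every such class is rich in the sense of [4].

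### 2.1 Preliminary Results

**Lemma 1 (Angluin [1]).** *If $\alpha\sqsubseteq\beta$, then $L(\alpha)\subseteq L(\beta)$. The converse holds if $|\alpha|=|\beta|$. Moreover, $L(\alpha)=L(\beta)$ implies $\alpha=\beta$.*

We also use that $L(\alpha)\subseteq L(\beta)$ implies $|\alpha|\ge|\beta|$.

**Theorem 1 (Shinohara [13]; Fernau et al. [4, 5]).** *For a Shinohara class $\Pi$, the algorithm $\Pi$-DescPat computes a $\Pi$-descriptive pattern of length $m$. It runs in polynomial time, apart from $O(m^2)$ tests of whether a pattern in $\Pi$ of length $m$ covers $S$.*

The *Orthogonal Vectors hypothesis* (OVH) concerns two sets of $N$ vectors from $\{0,1\}^d$, where $d=\lceil\log^2N\rceil$. It states that, for no $\varepsilon>0$, can one decide in time $O(N^{2-\varepsilon})$ whether a vector of the first set is orthogonal to a vector of the second. It follows from the Strong Exponential Time Hypothesis [15].

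## 3 Descriptive Patterns without Hard Membership Tests

Throughout this section, $\Sigma=\{a_1,\dots,a_\sigma\}$ is fixed.

A pattern is *spaced* if every occurrence of a terminal or of a repeated variable has a free variable immediately on each side. Let $\mathrm{PAT}_{\mathrm{sp}}$ be the class of spaced patterns, and $\mathrm{PAT}_{\mathrm{spr}}$ the class of spaced regular patterns. Both are Shinohara classes. Spaced patterns are close to the subsequence patterns of [9].

Every $\beta\in\mathrm{PAT}_{\mathrm{spr}}$ has the form
$$\beta=\diamond^{g_0}c_1\diamond^{g_1}\cdots c_r\diamond^{g_r}$$
with $c_i\in\Sigma$ and $g_i\ge1$. Put $p_0=0$. A word $w$ lies in $L(\beta)$ exactly if it has positions $p_1,\dots,p_r$ with
$$w[p_i]=c_i,\qquad p_i>p_{i-1}+g_{i-1}\quad(1\le i\le r),\qquad |w|\ge p_r+g_r. \tag{1}$$
In particular, $L(\beta)$ is closed under inserting letters.

Inclusion of regular pattern languages is characterised by $\sqsubseteq$ when the alphabet is large enough (see [11]). If the larger language is given by a spaced pattern, two letters suffice.

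**Lemma 2.** *Let $\beta\in\mathrm{PAT}_{\mathrm{spr}}$ and let $\gamma$ be regular. If $L(\gamma)\subseteq L(\beta)$, then $\gamma\sqsubseteq\beta$.*

*Proof.* Write $\beta$ as above. For $i=1,2,\dots$, let $p_i$ be the first position after $p_{i-1}+g_{i-1}$ at which $\gamma$ has the terminal $c_i$. If there is none, put $p_i=\infty$ and stop.

Replace each variable of $\gamma$ that lies strictly between positions $p_{i-1}+g_{i-1}$ and $p_i$ with a letter other than $c_i$. Replace the remaining variables with arbitrary letters. Since $\gamma$ is regular, this gives a word $u\in L(\gamma)\subseteq L(\beta)$.

By induction, every solution of (1) for $u$ has its $i$th position at or after $p_i$. So all $p_i$ are finite, and $|\gamma|\ge p_r+g_r$. We map the terminals of $\beta$ to the positions $p_i$ and distribute the remaining factors of $\gamma$ among the variables of $\beta$. This shows $\gamma\sqsubseteq\beta$. □

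**Lemma 3.** *Given $\beta\in\mathrm{PAT}_{\mathrm{spr}}$ that covers $S$, one can compute in polynomial time a $\mathrm{PAT}_{\mathrm{spr}}$-descriptive pattern $\beta^*$ of $S$ with $L(\beta^*)\subseteq L(\beta)$.*

*Proof.* We apply the following two steps for as long as one of them yields a covering pattern:

- replace some $\diamond$ with $\diamond\diamond$;
- replace the middle symbol of some factor $\diamond\diamond\diamond$ with a letter.

Each step increases the length or the number of terminals, so there are at most $2m$ steps. Let $\beta^*$ be the result.

Suppose that a covering $\gamma\in\mathrm{PAT}_{\mathrm{spr}}$ has $L(\gamma)\subsetneq L(\beta^*)$. Then $\gamma\sqsubseteq\beta^*$ by Lemma 2. If $|\gamma|>|\beta^*|$, some variable of $\beta^*$ is replaced with at least two symbols, so the first step applies to it.

Otherwise, $\gamma$ has a terminal at a position where $\beta^*$ has a variable. Both neighbouring positions hold variables in $\gamma$, and hence in $\beta^*$. So the second step applies. Either case contradicts the choice of $\beta^*$. □

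We now define our classes. Let
$$H=\diamond a_1\diamond a_2\cdots\diamond a_\sigma .$$
For a Shinohara class $\Gamma$, a pattern is *headed* if it has the form $H^k\delta$ with $\delta\in\Gamma$ and $1\le|\delta|\le k$. Let $\Pi_\Gamma$ consist of $\mathrm{PAT}_{\mathrm{spr}}$ and all headed patterns.

This is a Shinohara class. Indeed, replace a suffix of $H^k\delta$ with free variables. If the suffix lies within $\delta$, the result is headed. Otherwise, the result is spaced and regular.

The next lemma is the main step. Put
$$r=\sigma(\lfloor\ln|S|\rfloor+1).$$

**Lemma 4.** *If $m\ge(6\sigma+2)r$, one can compute in polynomial time a pattern $\beta\in\mathrm{PAT}_{\mathrm{spr}}$ that covers $S$, such that no headed pattern $\gamma$ satisfies $S\subseteq L(\gamma)\subseteq L(\beta)$.*

*Proof.* A headed pattern $H^k\delta$ has length at most $(2\sigma+1)k$. Consider the regular pattern
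$$\alpha_0=H^{2r}\diamond^{m-4\sigma r}.$$
Every headed pattern $\gamma$ of length $m$ has $k\ge2r$, and hence $\gamma\sqsubseteq\alpha_0$. If $\alpha_0$ does not cover $S$, then no headed pattern of length $m$ does, and we may take $\beta=\diamond^m$.

Assume now that $\alpha_0$ covers $S$. For each $w\in S$, find a substitution that maps $\alpha_0$ to $w$, and shorten the image of each variable to its first letter. This yields a subsequence $v_w$ of $w$ of length $m$, with $v_w\in L(\alpha_0)$.

For $1\le i\le r$, let $f_i=4\sigma(i-1)+2\sigma+1$. This position holds a variable in $\alpha_0$. We choose letters $c_1,\dots,c_r$ in turn. At step $i$, we consider the words $w$ with $v_w[f_h]\ne c_h$ for all $h<i$, and let $c_i$ be a most frequent value of $v_w[f_i]$ among them (any letter, if no word is left). Each step removes at least a $1/\sigma$ fraction of these words. Since $|S|(1-1/\sigma)^r<1$, we obtain:
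$$\text{for every }w\in S\text{ there is an }i\text{ with }v_w[f_i]=c_i. \tag{2}$$

If $c_i=a_j$, put $e_i=4\sigma(i-1)+2j$ and $t_i=e_i+2\sigma$. These are consecutive occurrences of the terminal $c_i$ in $H^{2r}$. Moreover, $e_i<f_i<t_i$, and $t_i<e_{i+1}$ for $i<r$. With $t_0=0$, define
$$\beta=\diamond^{e_1-t_0}\,c_1\,\diamond^{e_2-t_1}\,c_2\cdots\diamond^{e_r-t_{r-1}}\,c_r\,\diamond^{m+1-t_r}.$$
This pattern is spaced and regular, and $|\beta|=m+1-(2\sigma-1)r$. For a word $u$, the two inequalities in (1) now read
$$p_i-e_i>p_{i-1}-t_{i-1},\qquad |u|\ge m+1+(p_r-t_r). \tag{3}$$

*Claim 1.* The pattern $\beta$ covers $S$.

*Proof (Claim 1).* Let $w\in S$, and choose $h$ with $v_w[f_h]=c_h$ by (2). Put
$$p_i=t_i\ \ (i<h),\qquad p_h=f_h,\qquad p_i=e_i\ \ (i>h).$$
Then $v_w[p_i]=c_i$ for all $i$. For $i\le h$, the first inequality of (3) has a positive left side and a zero right side. For $i>h$, it has a zero left side and a negative right side. The second inequality holds because $p_r<t_r$ and $|v_w|=m$. Hence $v_w\in L(\beta)$, and therefore $w\in L(\beta)$. (Claim 1) □

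*Claim 2.* If $\gamma=H^k\delta$ is headed and $|\gamma|\le m$, then $L(\gamma)\not\subseteq L(\beta)$.

*Proof (Claim 2).* If $k<2r$, then $|\gamma|<(4\sigma+2)r<|\beta|$, and we are done.

Let $k\ge2r$. Replace each variable of $\gamma$ with one letter, choosing a letter other than $c_i$ for the variables between positions $e_i$ and $t_i$. This is possible because those variables are free. In the resulting word $u$, the letter $c_i$ does not occur strictly between $e_i$ and $t_i$.

Suppose that $u\in L(\beta)$. If $p_{i-1}\ge t_{i-1}$, then (3) gives $p_i>e_i$, and so $p_i\ge t_i$. By induction $p_r\ge t_r$, and (3) gives $|u|\ge m+1$. This contradicts $|u|=|\gamma|\le m$. (Claim 2) □

Every covering pattern has length at most $m$, so the two claims prove the lemma. □

**Theorem 2.** *Let $\Sigma$ be fixed and let $\Gamma$ be any Shinohara class. A $\Pi_\Gamma$-descriptive pattern of a sample $S\subseteq\Sigma^+$ can be computed in polynomial time, apart from membership tests for patterns in $\Pi_\Gamma$ of length $O(1+\log|S|)$. The output is either regular or of length $O(1+\log|S|)$.*

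*Proof.* If $m<(6\sigma+2)r$, we apply Theorem 1. Otherwise, we compute $\beta$ by Lemma 4 and then $\beta^*$ by Lemma 3.

Let $\gamma\in\Pi_\Gamma$ satisfy $S\subseteq L(\gamma)\subseteq L(\beta^*)$. By Lemma 4, $\gamma$ is not headed, so $\gamma\in\mathrm{PAT}_{\mathrm{spr}}$. By Lemma 3, $L(\gamma)=L(\beta^*)$. Hence $\beta^*$ is $\Pi_\Gamma$-descriptive. □

It remains to choose $\Gamma$ so that membership is NP-hard in general, but easy for patterns of logarithmic length.

**Lemma 5.** *For spaced patterns $\delta$, the question $w\in L(\delta)$ can be decided in time $\sigma^{|\delta|}(|w|+|\delta|)^{O(1)}$. It is NP-complete, even for words and terminals over $\{\mathtt a,\mathtt b\}$.*

*Proof.* In any match, the image of a repeated variable can be shortened to its first letter, since the free variable after each occurrence absorbs the rest. We may therefore try all assignments of letters to the repeated variables, and match the resulting regular patterns. This gives the time bound and membership in NP.

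For hardness, we reduce from monotone 3SAT [8, problem LO2], where each clause consists of three positive or three negative literals. Suppose that there are $t$ clauses, and that clause $j$ has the variables $y_{j,1},y_{j,2},y_{j,3}$. Let $K=3t+1$, and define
$$v=\prod_{j=1}^t y_{j,1}\,y_{j,2}\,y_{j,3}\,\mathtt b^K\mathtt a^K,\qquad z=\prod_{j=1}^tR_j\,\mathtt b^K\mathtt a^K .$$
Here $R_j=\mathtt{ababa}$ for a positive clause and $R_j=\mathtt{babab}$ for a negative one. We call the $j$th factor of each product its $j$th block.

Read $\mathtt a$ as true and $\mathtt b$ as false. The word $\mathtt{ababa}$ has every binary triple except $\mathtt{bbb}$ as a subsequence, and symmetrically for $\mathtt{babab}$. Thus an assignment $c$ satisfies clause $j$ exactly if $c(y_{j,1}y_{j,2}y_{j,3})$ is a subsequence of $R_j$.

*Claim 1.* An assignment $c$ of letters $\mathtt a,\mathtt b$ to the variables satisfies the formula if and only if $c(v)$ is a subsequence of $z$.

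*Proof (Claim 1).* If $c$ satisfies the formula, we embed $c(v)$ block by block. Conversely, fix an embedding of $c(v)$ in $z$.

We first show by induction that block $j$ of $c(v)$ starts no earlier than block $j$ of $z$. Assume this for $j$. The word $R_j$ has fewer than $K$ letters $\mathtt b$, so the factor $\mathtt b^K$ of block $j$ of $c(v)$ ends after $R_j$. The following factor $\mathtt a^K$ then ends no earlier than block $j$ of $z$ does. This gives the statement for $j+1$.

Suppose that clause $j$ is false. Its triple then ends after $R_j$, so the following $\mathtt b^K$ ends after block $j$ of $z$. The rest of $c(v)$ contains at least $(t-j+1)K$ letters $\mathtt a$. The rest of $z$ contains at most $(t-j)(K+3)$ of them, which is fewer. This is a contradiction. (Claim 1) □

Finally, put
$$\delta=\diamond\,v[1]\,\diamond\,v[2]\cdots\diamond\,v[|v|]\,\diamond,\qquad w=\mathtt a\,z[1]^2z[2]^2\cdots z[|z|]^2 .$$
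If $c(v)$ is a subsequence of $z$, then using the first copy of each doubled letter shows $w\in L(\delta)$.

Conversely, take a match of $\delta$ with $w$, and consider the first letters of the images of the symbols of $v$. They lie at pairwise non-adjacent positions greater than $1$, so they belong to different doubled letters. Hence they spell a subsequence $c(v)$ of $z$. □

**Theorem 3.** *For every fixed alphabet $\Sigma$ with at least two letters, there is a Shinohara class $\Pi$ such that*

1. *the membership problem for $\Pi$ over $\Sigma$ is NP-complete;*
2. *a $\Pi$-descriptive pattern of any sample over $\Sigma$ can be computed in polynomial time;*
3. *computing a $\Pi$-descriptive pattern of maximal length is NP-hard for samples over $\Sigma$.*

*Proof.* Let $\Pi=\Pi_\Gamma$ with $\Gamma=\mathrm{PAT}_{\mathrm{sp}}$. All patterns of $\Pi$ are spaced.

For item 1, take a spaced pattern $\delta$ and a word $w$. Let $k=|\delta|$, and let $u$ be a shortest word of $L(H^k)$. If $w\in L(\delta)$, then $uw\in L(H^k\delta)$. Conversely, in a match of $H^k\delta$ with $uw$, the pattern $\delta$ matches a suffix of $w$. Since $\delta$ starts with a free variable, it also matches $w$. Now apply Lemma 5.

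For item 2, each test in Theorem 2 takes time $\sigma^{O(1+\log|S|)}n^{O(1)}$ by Lemma 5. This is polynomial for fixed $\sigma$.

Item 3 follows by Angluin's argument [1]. Given $\alpha\in\Pi$, let $T$ consist of the words obtained by replacing at most one variable of $\alpha$ with $\mathtt b$ and all others with $\mathtt a$. A position is constant throughout $T$ only if it holds a terminal of $\alpha$. Two positions agree throughout $T$ only if they hold the same symbol of $\alpha$. So every pattern $\beta$ of length $|\alpha|$ that covers $T$ satisfies $\alpha\sqsubseteq\beta$.

If $w\in L(\alpha)$, it follows that $\alpha$ is the only longest $\Pi$-descriptive pattern of $T\cup\{w\}$. If $w\notin L(\alpha)$, then $\alpha$ does not cover this sample. □

By [4, Lemma 2], item 2 becomes an NP-hard task for the same class when samples may use arbitrarily many letters. Unless P = NP, that lemma therefore has no analogue for any fixed alphabet of size at least two.

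One may also take $\Gamma=\mathrm{PAT}$ in Theorem 2. The part $\delta$ of a headed pattern is then unrestricted, and brute-force membership tests give a total running time of $n^{O(\log n)}$.

In Theorem 3, membership is fixed-parameter tractable in the pattern length. A non-uniform version of this property is unavoidable, by the argument of Stephan, Yoshinaka and Zeugmann.

**Proposition 1 (after [14]).** *Let $\Pi$ be a Shinohara class whose descriptive patterns over $\Sigma$ can be computed in time $O(n^c)$, where $c\ge1$. Then, for each fixed $\alpha\in\Pi$, membership in $L(\alpha)$ can be decided in time $O(|w|^c)$.*

*Proof.* There are finitely many patterns $\beta$ with $|\beta|\le|\alpha|$ and $L(\alpha)\not\subseteq L(\beta)$. For each of them, choose a word in $L(\alpha)\setminus L(\beta)$. Let $T$ contain these words and a shortest word of $L(\alpha)$. The language of every pattern that covers $T$ contains $L(\alpha)$. Hence the algorithm returns $\alpha$ on $T\cup\{w\}$ exactly if $w\in L(\alpha)$. □

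## 4 Lower Bounds for Non-Cross Patterns

For non-cross patterns, the reduction from membership to descriptive patterns does work over a fixed alphabet. Instead of giving each variable its own letter, we colour the variables by a square-free word.

Let $\Delta=\{0,1,2\}$ be disjoint from $\Sigma$. Let $\tau$ be the infinite square-free word generated from $0$ by the morphism $0\mapsto012$, $1\mapsto02$, $2\mapsto1$, which goes back to Thue (see [16, Chapter 2]). Its prefixes can be produced in linear time.

**Lemma 6.** *Let $\Pi\subseteq\mathrm{PAT}_{\mathrm{nc}}$, let $\alpha\in\Pi$ have terminals in $\Sigma$, and let $w\in\Sigma^+$. Number the variables of $\alpha$ as $x_1,x_2,\dots$ from left to right, and obtain $u$ by replacing each $x_i$ with $\tau[i]$. Consider the sample $\{u,w\}$ over $\Sigma\cup\Delta$. If $w\in L(\alpha)$, then $\alpha$ is its only $\Pi$-descriptive pattern. Otherwise, $\alpha$ is not $\Pi$-descriptive of it.*

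*Proof.* The second statement is clear. For the first, it suffices to show that every non-cross pattern $\beta$ covering $\{u,w\}$ satisfies $\alpha\sqsubseteq\beta$.

Fix a match of $\beta$ with $u$. Since $|u|=|\alpha|$, this assigns a factor of $\alpha$ to each position of $\beta$. The terminals of $\beta$ occur in $w$, so they belong to $\Sigma$. Each of them is therefore assigned the same terminal of $\alpha$. It remains to show that two successive occurrences of a variable of $\beta$ are assigned equal factors $F$ and $F'$.

These factors have the same image in $u$. So they have the same terminals in the same positions, and they are equal if they contain no variables. Otherwise, let the variables of $F$ be $x_i,\dots,x_{i+\ell}$. Adjacent letters of $\tau$ differ, so the colour changes exactly when the variable changes. Hence the variables of $F'$ are $x_j,\dots,x_{j+\ell}$ for some $j$, and
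$$\tau[i..i+\ell]=\tau[j..j+\ell].$$

As $\beta$ is non-cross, only terminals lie between $F$ and $F'$. This gives $j-i\in\{\ell,\ell+1\}$. If $j>i$, then $\tau$ has a square of period $j-i$ starting at position $i$, which is impossible. Thus $j=i$ and $\ell=0$, and so $F=F'$. □

We now reduce Orthogonal Vectors to membership. The first step is a problem about sequences of vectors. Given $p_0,\dots,p_\ell$ and $q_0,\dots,q_T$, a *walk* is a sequence of indices $t_0,\dots,t_\ell\in\{0,\dots,T\}$ such that each $p_i$ is orthogonal to $q_{t_i}$, and each difference $t_{i+1}-t_i$ is $1$ or $2$.

**Lemma 7.** *Given nonempty sets $A,B\subseteq\{0,1\}^d$ with $|A|\le|B|$, one can construct in linear time two sequences of vectors of dimension $d+2$, with $\ell=\Theta(|A|)$ and $T=\Theta(|B|)$, that admit a walk exactly if some vector of $A$ is orthogonal to some vector of $B$.*

*Proof.* List $A$ as $A_1,\dots,A_{\ell-1}$, repeating one vector if necessary so that $\ell$ is even. Put
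$$p_0=(1,0,0^d),\qquad p_i=(0,0,A_i)\quad(0<i<\ell),\qquad p_\ell=(0,1,0^d).$$

Let $T=4\ell+4|B|$. Put $q_t=(0,1,0^d)$ for $t\equiv0\pmod4$, and $q_t=(1,0,0^d)$ for $t\equiv2\pmod4$. For odd $t$, put $q_t=(1,1,v)$ with $v\in B$. We choose these vectors so that, within $[2\ell,T-2\ell]$, each $v\in B$ appears at an index congruent to $1$ and at an index congruent to $3$ modulo $4$.

Every walk has $t_0\equiv0$ and $t_\ell\equiv2\pmod4$. If all its indices were even, then $t_\ell-t_0=2\ell\equiv0\pmod4$, a contradiction. So some $t_i$ with $0<i<\ell$ is odd, and this gives an orthogonal pair.

Conversely, let $A_i$ be orthogonal to $v\in B$. Choose an index $t\in[2\ell,T-2\ell]$ holding $v$, with $t\equiv2i-1\pmod4$. Put
$$t_h=t+1-2(i-h)\ \ (h<i),\qquad t_i=t,\qquad t_h=t-1+2(h-i)\ \ (h>i).$$
All indices except $t_i$ are even, and $t_0\equiv0$ and $t_\ell\equiv2\pmod4$. So this is a walk. □

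**Lemma 8.** *Given sequences $p_0,\dots,p_\ell$ and $q_0,\dots,q_T$ of dimension $D\ge1$, with $\ell,T\ge1$, one can construct in linear time a strictly non-cross pattern $\alpha$ of length $\Theta(\ell D)$ and a word $w\in\{\mathtt a,\mathtt b\}^+$ of length $\Theta(TD)$, such that $w\in L(\alpha)$ exactly if there is a walk. Each variable occurs at most three times in $\alpha$.*

*Proof.* Write $[e]=\mathtt a^e\mathtt b$, and call this word a *field* of size $e$. Let $Q_t$ be the concatenation of $D$ *coordinate fields*: the $j$th is $[6]$ if $q_t[j]=0$, and $[4]$ if $q_t[j]=1$. We call $Q_t\,[28]\,Q_t$ *slot* $t$, and put
$$w=\mathtt{ab}\,\Bigl(\prod_{t=0}^T[14]\,Q_t\,[28]\,Q_t\Bigr)\,[14].$$

Write $X_k$ for $x^k\mathtt b$, where $x$ is a new variable at each use. Let $P_i$ be the concatenation of $D$ such blocks: the $j$th is $X_2$ if $p_i[j]=0$, and $X_3$ if $p_i[j]=1$. Let $G_i=P_i\,[28]\,P_i$, again with new variables in each copy. Put
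$$\alpha=\diamond\,\mathtt b\,[14]\;G_0\;X_2\;G_1\;X_2\cdots X_2\;G_\ell\;\diamond .$$
We determine how the parts of $\alpha$ can match after the initial $\mathtt{ab}$ of $w$.

*Claim 1.* Let $k\in\{2,3\}$. If $X_k$ matches from the beginning of a coordinate field, then it covers just that field. Such a match exists exactly if $k$ divides the size of the field.

*Proof (Claim 1).* The match ends with $\mathtt b$, so it covers whole fields. Let $e$ and $e'$ be the sizes of the first and the last of them, and let $y$ be the image of the variable.

If $y$ contains $\mathtt b$, then $y$ starts with $\mathtt a^e\mathtt b$ and ends with $\mathtt b\mathtt a^{e'}$. The junction of its first two copies then lies in a field of size $e+e'$. The only way to write one of $4,6,14,28$ as a sum of two of these numbers is $14+14=28$. As $e\in\{4,6\}$, the word $y$ must be a power of $\mathtt a$, and the claim follows. (Claim 1) □

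Consequently, if $G_i$ matches from the beginning of slot $t$, it covers exactly that slot. Such a match exists exactly if $p_i$ and $q_t$ are orthogonal.

*Claim 2.* Starting at the field $[14]$ after slot $t$, the block $X_2$ can match that field alone or, if $t<T$, the word $[14]\,Q_{t+1}\,[28]\,Q_{t+1}\,[14]$. It has no other matches there.

*Proof (Claim 2).* The two matches are given by $y=\mathtt a^7$ and $y=[14]\,Q_{t+1}\,\mathtt a^{14}$. The first is the only match in which $y$ contains no $\mathtt b$.

If $y$ contains $\mathtt b$, the argument for Claim 1 shows that $y=[14]\,Y\,\mathtt a^{14}$ for some sequence $Y$ of whole fields. So
$$y^2\mathtt b=[14]\,Y\,[28]\,Y\,[14].$$
In $w$, every $[14]$ except the last is followed by $D$ coordinate fields and then $[28]$. Every $[28]$ is followed by $D$ coordinate fields and then $[14]$. The first copy of $Y$ thus shows that $Y$ has at least $D$ fields. If it had more, its $(D+1)$st field would be $[28]$ in the first copy and $[14]$ in the second. Hence $Y=Q_{t+1}$. (Claim 2) □

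The terminal factor $\mathtt b\,[14]$ forces $G_0$ to start at the beginning of a slot. By the two claims, the slots covered by $G_0,\dots,G_\ell$ in any match form a walk.

Conversely, every walk gives a match. The initial $\mathtt a$ and the final $[14]$ of $w$ ensure that both free variables receive nonempty words. □

**Theorem 4.** *Assume OVH, and let $0<\kappa\le1$ and $\varepsilon>0$. No algorithm decides in time $O((nm)^{1-\varepsilon})$ whether a binary word of length $n$ belongs to the language of a strictly non-cross pattern of length $m$. This holds even if $m=n^{\kappa+o(1)}$ and each variable occurs at most three times.*

*Proof.* We may assume $\varepsilon<1$. Given two sets of $N$ vectors, cover the first by $O(N^{1-\kappa})$ subsets of size $\lceil N^\kappa\rceil$. Apply Lemmas 7 and 8 to each subset together with the second set. Each resulting instance has $n=N^{1+o(1)}$ and $m=N^{\kappa+o(1)}$.

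Constructing all instances takes time $N^{2-\kappa+o(1)}$. The assumed algorithm solves all of them in time
$$N^{1-\kappa+(1+\kappa)(1-\varepsilon)+o(1)}=N^{2-(1+\kappa)\varepsilon+o(1)}.$$
This contradicts OVH. □

**Theorem 5.** *Assume OVH, let $\Pi$ be $\mathrm{PAT}_{\mathrm{snc}}$ or $\mathrm{PAT}_{\mathrm{nc}}$, and let $0<\kappa\le1$ and $\varepsilon>0$. No algorithm computes a $\Pi$-descriptive pattern in time $O((nm)^{1-\varepsilon})$. This holds even for samples of two words over a fixed alphabet of five letters with $m=n^{\kappa+o(1)}$, and with no requirement on the length of the output.*

*Proof.* For each instance $(\alpha,w)$ in the proof of Theorem 4, form the sample $\{u,w\}$ of Lemma 6 over $\{\mathtt a,\mathtt b,0,1,2\}$. Its total length is $N^{1+o(1)}$, and its shortest word has length $N^{\kappa+o(1)}$. A descriptive pattern of this sample equals $\alpha$ exactly if $w\in L(\alpha)$, and the comparison takes linear time. The same calculation contradicts OVH. □

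The patterns in these reductions have $\Theta(m)$ one-variable blocks. So Theorem 4 also applies when $m$ counts these blocks, as it does in the membership algorithms of [4, 6].

Under OVH, the exponents are thus determined for membership in both classes, and for descriptive strictly non-cross patterns. For descriptive patterns in the full class $\mathrm{PAT}_{\mathrm{nc}}$, a gap remains between Theorem 5 and the $O(n^2m)$ bound of [4].

## 5 Consequences for Polynomial Time Inference

An algorithm for descriptive patterns gives the following inference machine. On receiving a word, the machine keeps its hypothesis if the word belongs to its language. Otherwise, it computes a descriptive pattern of all words received so far. Since each word lies in only finitely many pattern languages, the machine identifies every language of the class from positive data [2].

In [4, Corollary 1], polynomial time inference by this machine is derived from a polynomial time membership algorithm. Unless P = NP, that assumption is not necessary over a fixed alphabet.

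**Corollary 1.** *For every fixed alphabet with at least two letters, there is a Shinohara class $\Pi$ with an NP-complete membership problem whose languages are polynomial time inferable from positive data. The inference machine only outputs patterns that are $\Pi$-descriptive of the data received, and it changes its hypothesis only when a new word contradicts it.*

*Proof.* Use the class and the algorithm of Theorem 3. By Theorem 2, each hypothesis is either regular or has length logarithmic in the number of words received. By Lemma 5, a new word can therefore be tested against it in time polynomial in the data. A descriptive hypothesis that covers the new word remains descriptive of the enlarged sample. □
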